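\documentclass[preprint,12pt]{elsarticle}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amssymb,amsthm,microtype}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\id}{\mathrm{id}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\T}{^{\mathsf T}}
\newcommand{\Fcal}{\mathcal F}
\newcommand{\Hcal}{\mathcal H}
\newcommand{\Lcal}{\mathcal L}
\newcommand{\Pcal}{\mathcal P}
\newcommand{\Ycal}{\mathcal Y}
\newcommand{\norm}[1]{\lVert#1\rVert}
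\newcommand{\HD}{$(\mathrm H_D)$}
\newcommand{\Reg}{$(\mathrm R)$}

\begin{document}

\begin{frontmatter}
\title{Exact convergence asymptotics for the polarization hierarchy over convex bodies}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The polarization hierarchy of Pl\'avala, Ligthart and Gross converges under a condition identified by Zeiss. We determine how fast. We prove finite-level error bounds for arbitrary convex bodies and coupled constraints. If one feasible pair is regular, we identify the error at level $n$ up to $O(1/n)$ and an arbitrarily small relative change of $n$. At a unique nondegenerate minimizer the error is $(\kappa+o(1))/\sqrt n$, with an explicit formula for $\kappa$.
\end{abstract}
\end{frontmatter}

\section{Introduction}\label{sec:intro}
Let $K=K_A\times K_B$ be a product of two compact convex sets, and consider
\begin{equation}\label{eq:problem}
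p^*=\min_{x\in\Fcal}p(x),\qquad\Fcal=\{x\in K:f(x)=0\},
\end{equation}
where $x=(a,b)$ and the maps $p:K\to\R$ and $f:K\to V$ are separately affine. Level $n$ of the polarization hierarchy~\cite{PLG} replaces $x$ by a symmetric state on $n$ copies of $K_A$ and of $K_B$. It requires $\Pi(f\otimes f)$ to vanish in that state, where $\Pi:V\otimes V\to W$ is a fixed linear map. Zeiss \cite[Thm.~5.4]{Zeiss}, correcting \cite[Thm.~5]{PLG}, proved that the resulting values $p_n^\Pi$ increase to $p^*$ provided that
\begin{equation*}\tag{$\mathrm H_D$}
\Pi(M)=0,\quad M\succeq0\quad\Longrightarrow\quad M=0.
\end{equation*}
The proof is by compactness. It bounds neither the error nor the level at which an infeasible problem is detected \cite[Rem.~5.5]{Zeiss}.

Rates are known for related hierarchies. Zeiss, Ko{\ss}mann, Schwonnek and Pl\'avala~\cite{ZKSP} obtain $O(n^{-1/2})$ for arbitrary convex bodies with local constraints, and name coupled constraints as the case left uncovered. Pl\'avala's completeness theorem~\cite{Plavala} allows coupled constraints but is qualitative. On the simplex, Kirschner and de Klerk~\cite{KdK} obtain $O(1/n)$ for moment problems whose dual optimum is attained, which typically fails for a squared constraint. Heijmans-Kuryatnikova, Vera and Zuluaga~\cite{HVZ} combine a quadratic penalty with the {\L}ojasiewicz inequality to bound the degrees of other linear-programming certificates. The rates cited here are upper bounds on the error. Our aim is to find the error itself, problem by problem.

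The source of the error is statistical. Suppose that $f$ is scalar and affine, and that we estimate it by averaging the outcomes of a measurement on $n$ copies. The mean square of this average is
\[
f^2+\frac1n\,(\text{variance of one outcome}).
\]
Level $n$ keeps this sum nonnegative, but it may assign a negative value to $f^2$. The negative value can hide a true violation of size $n^{-1/2}$. We show that, to leading order, this is the only loss and that it occurs in full. Sec.~\ref{sec:variance} defines a minimal variance $N_x(H)$ for each penalty $\langle f,Hf\rangle$. The error is governed by
\begin{equation}\label{eq:Delta}
\Delta(s)=\inf_{H\in\Hcal_+}\ \sup_{x\in K}\ \bigl[p^*-p(x)-\langle f(x),Hf(x)\rangle+sN_x(H)\bigr],
\end{equation}
where $\Hcal_+$ is the cone of positive semidefinite forms that factor through $\Pi$. No tensor power of $K_A$ or $K_B$ appears in this formula. Our results, all under \HD, are the following:
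\begin{itemize}
\item Every feasible problem satisfies a finite-level error bound that implies the convergence in \cite[Thm.~5.4]{Zeiss} (Thm.~\ref{thm:rates}). If $p^*-p\le c|f|^\theta$, the error is $O(n^{-\theta/2})$, and it is $O(n^{-\theta})$ for the stronger hierarchy of~\cite{PLG}. For $\theta=1/k$ there is a problem on which no $\Pi$ improves the exponent $\theta/2$ (Ex.~\ref{ex:sharp}).
\item Our main result is Thm.~\ref{thm:main}. If one feasible pair, not necessarily optimal, is regular, then for every $\varepsilon\in(0,1)$
\[
\Delta\Bigl(\frac{1-\varepsilon}n\Bigr)-\frac{C_\varepsilon}n\ \le\ p^*-p_n^\Pi\ \le\ \Delta\Bigl(\frac{1+\varepsilon}n\Bigr)+\frac{C_\varepsilon}n.
\]
For polytopes and spectrahedra the error is then either $O(1/n)$ or asymptotic to $\kappa n^{-\alpha}$ with rational $\alpha$ (Cor.~\ref{cor:power}). The regularity hypothesis cannot be omitted (Ex.~\ref{ex:disc}).
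\item At a unique nondegenerate minimizer we compute $\lim\sqrt n\,(p^*-p_n^\Pi)$ for every $\Pi$ (Thm.~\ref{thm:constant}). The stronger hierarchy then has error $O(1/n)$.
\item An infeasible problem with $\min|f|=\delta$ is detected at level $O(\delta^{-2})$. For scalar $\Pi$ we locate the first such level up to a factor $1\pm\varepsilon$ and a term $O(\delta^{-1})$ (Thm.~\ref{thm:infeasible}).
\end{itemize}
The main work is Prop.~\ref{prop:inner}, which constructs states that exhaust the variance, uniformly up to the boundary of any convex body. Sec.~\ref{sec:lp} checks the constants against linear programs that can be solved exactly.

\section{Preliminaries}\label{sec:prelim}
All spaces are finite-dimensional, $V\ne\{0\}$ is Euclidean, and $|\cdot|$ denotes Euclidean norms. After passing to affine hulls, $K_A\subseteq\R^{d_A}$ and $K_B\subseteq\R^{d_B}$ have nonempty interior; a singleton has dimension zero. We assume $d=d_A+d_B\ge1$. We regard $f$ and $p$ as polynomials on $\R^d$ and write $f'(x)$ for the derivative. The letters $C$ and $c$ denote positive constants that may change from line to line. They never depend on the level $n$ or on the variables $x$, $H$ and $L$ below.

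Let $\Pcal_n$ be the space of polynomials of degree at most $n$ in $a$ and at most $n$ in $b$. An \emph{$n$-product} is a product of $n$ affine functions that are nonnegative on $K_A$ and $n$ affine functions that are nonnegative on $K_B$. Put
\[
\Lcal_n=\{L\in\Pcal_n^*:L(1)=1,\ L(F)\ge0\text{ for every $n$-product }F\}.
\]
The formula $L(e_1\cdots e_{2n})=(e_1\otimes\cdots\otimes e_{2n})(y)$ identifies $\Lcal_n$ with the states $y$ of the maximal tensor product that are invariant under independent permutations of the copies of $K_A$ and of $K_B$. These are the states used in~\cite{PLG,Zeiss}.

Evaluation at a point of $K$ belongs to $\Lcal_n$, and restriction maps $\Lcal_n$ into $\Lcal_k$ for $k\le n$. Moreover,
\begin{equation}\label{eq:unit}
\text{for each $P\in\Pcal_n$ there is $t>0$ such that $t\pm P$ are sums of $n$-products.}
\end{equation}
Indeed, a monomial is a multiple of a product of $2n$ local affine functions $u_i$ with $|u_i|\le1$. The polynomial $1\pm\prod_iu_i$ is the average of $\prod_i(1+s_iu_i)$ over all signs $s_i$ with $\prod_is_i=\pm1$. In particular, $\Lcal_n$ is compact.

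\paragraph{The hierarchies}
For $n\ge2$, the polarization hierarchy and the stronger hierarchy \cite[Eqs.~(28), (29)]{PLG} have the values
\begin{align*}
p_n^\Pi&=\min\{L(p):L\in\Lcal_n,\ \Pi(L(f\otimes f))=0\},\\
q_n&=\min\{L(p):L\in\Lcal_n,\ L(fP)=0\text{ for all }P\in\Pcal_{n-1}\}.
\end{align*}
If $\Fcal\ne\varnothing$, both are at most $p^*$. Both are bounded below uniformly in $n$, because $\Lcal_1$ is compact.

Let $\Hcal$ be the space of self-adjoint operators $H$ on $V$ such that $\langle v,Hv\rangle=\ell(\Pi(v\otimes v))$ for some $\ell\in W^*$ and all $v\in V$. Let $\Hcal_+=\{H\in\Hcal:H\succeq0\}$. By \cite[Prop.~4.1]{Zeiss}, condition \HD{} holds exactly when $\Hcal$ contains a positive definite operator. \emph{We assume \HD{} throughout}, and fix $H_0\in\Hcal$ with $H_0\succeq I$. We call $\Pi$ \emph{scalar} if $\Hcal=\R H_0$. The Hilbert--Schmidt map $\Pi_{\rm HS}(u\otimes v)=\langle u,v\rangle$ is scalar.

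Write $Q_H=\langle f,Hf\rangle\in\Pcal_2$. The polarization constraint says that $L(Q_H)=0$ for all $H\in\Hcal$. Since $\Lcal_n$ is compact and convex, the minimax theorem gives
\begin{equation}\label{eq:minimax}
p_n^\Pi=\sup_{H\in\Hcal}\ \min_{L\in\Lcal_n}L(p+Q_H).
\end{equation}

\paragraph{Measurements}
A \emph{measurement} on $K_A$ or $K_B$ is a finite family $(e_i)$ of nonnegative affine functions with sum $1$. Choose a measurement for each of the $2n$ copies. Every string of outcomes determines an $n$-product, and these products sum to $1$. Hence each $L\in\Lcal_n$ defines a probability distribution on the strings, with expectation $\E_L$. When $L$ is evaluation at $x$ we write $\E_x$; the outcomes are then independent. For every function $Y$ of the outcomes,
\begin{equation}\label{eq:expectation}
\E_LY=L(x\mapsto\E_xY).
\end{equation}

\section{The minimal variance}\label{sec:variance}
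For an affine function $g$ on $K_A$ and $a\in K_A$, define
\begin{equation}\label{eq:Var}
\Var_a(g)=\inf\Bigl\{\sum_ic_i^2e_i(a)-g(a)^2:(e_i)\text{ a measurement},\ \sum_ic_ie_i=g\Bigr\}.
\end{equation}
The expression being minimized equals $\sum_i(c_i-g(a))^2e_i(a)$. It is therefore nonnegative, and adding a constant to $g$ does not change $\Var_a(g)$. Define $\Var_b$ on $K_B$ in the same way. For $x=(a,b)\in K$, $\gamma=(\gamma_A,\gamma_B)\in\R^d$, $h\in V$ and $H\succeq0$, put
\begin{gather*}
\norm\gamma_x^2=\Var_a(\langle\gamma_A,\cdot\rangle)+\Var_b(\langle\gamma_B,\cdot\rangle),\qquad\sigma_x(h)=\norm{f'(x)\T h}_x,\\
N_x(H)=\inf\Bigl\{\sum_j\sigma_x(h_j)^2:H=\sum_jh_jh_j\T\Bigr\},
\end{gather*}
where the decompositions are finite. Thus $\sigma_x(h)^2$ is the sum of the minimal variances of $\langle h,f(\cdot,b)\rangle$ and $\langle h,f(a,\cdot)\rangle$.

\begin{example}\label{ex:quantum}
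Let $K_A$ be the set of real, complex or diagonal density matrices, and let $g(a)=\tr(aG)$ with $G$ of the same type. A measurement consists of matrices $E_i\succeq0$ with sum $I$. If $\sum_ic_iE_i=G$, then
\[
\sum_ic_i^2E_i-G^2=\sum_i(c_iI-G)E_i(c_iI-G)\succeq0,
\]
with equality for the spectral measurement. Hence $\Var_a(g)=\tr(aG^2)-\tr(aG)^2$. On a simplex this is the ordinary variance.
\end{example}

\begin{proposition}\label{prop:variance}
The following hold.
\begin{enumerate}
\item[\upshape(i)] If $g\ge0$ on $K_A$, then $\Var_a(g)\le g(a)\max_{K_A}g$.
\item[\upshape(ii)] If $a\pm v\in K_A$, then $\Var_a(g)\ge(g(a+v)-g(a))^2$.
\item[\upshape(iii)] $\norm\cdot_x$ is a seminorm with $\norm\gamma_x\le C|\gamma|$. It is a norm if $x$ is interior. The function $x\mapsto\norm\gamma_x^2$ is concave and upper semicontinuous.
\item[\upshape(iv)] $N_x(H)$ is sublinear in $H$, upper semicontinuous in $x$, and at most $C\tr H$.
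\item[\upshape(v)] If $H\succ0$, then $\sigma_x(h)^2\le\langle h,H^{-1}h\rangle N_x(H)$ for all $h\in V$.
\end{enumerate}
\end{proposition}

\begin{proof}
(i) If $m=\max g>0$, use the measurement $(g/m,1-g/m)$ with values $m$ and $0$.

(ii) Nonnegativity at $a\pm v$ gives $|e_i(a+v)-e_i(a)|\le e_i(a)$. Hence $|g(a+v)-g(a)|\le\sum_i|c_i-g(a)|e_i(a)$, and Cauchy--Schwarz applies.

(iii) Let $g(a)=\tilde g(a)=0$. Mix measurements for $g$ and $\tilde g$ with weights $t$ and $1-t$, and divide their values by these weights. This gives
\[
\Var_a(g+\tilde g)\le\Var_a(g)/t+\Var_a(\tilde g)/(1-t).
\]
Optimizing over $t$ proves the triangle inequality. The upper bound follows from (i) applied to $g-\min g$, and definiteness follows from (ii). Finally, \eqref{eq:Var} is an infimum of continuous concave functions of $a$.

(iv) Decompositions can be scaled and concatenated, and $\sum_j|h_j|^2=\tr H$. By (iii), $\sigma_x(h)$ is upper semicontinuous in $x$. This property passes to finite sums of squares and to infima.

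(v) If $H=\sum_jh_jh_j\T$, then $h=\sum_jc_jh_j$ with $c_j=\langle h_j,H^{-1}h\rangle$ and $\sum_jc_j^2=\langle h,H^{-1}h\rangle$. Apply the triangle inequality and Cauchy--Schwarz.
\end{proof}

A pair $x\in\Fcal$ is \emph{regular} if $f'(x)(K-x)$ is a neighbourhood of $0$ in $V$. This is Robinson's constraint qualification. At an interior point it says that $f'(x)$ is onto. The next lemma is a form of Robinson's stability theorem~\cite{Robinson}. We include the proof because we need the correction to be a convex combination.

\begin{lemma}\label{lem:correct}
Let $\bar x$ be regular. For all $x\in K$ near $\bar x$ and all $u\in V$ near $0$, there are $y\in K$ and $0\le\tau\le C|u|$ with $f((1-\tau)x+\tau y)=f(x)+u$.
\end{lemma}

\begin{proof}
Take an orthonormal basis $(v_i)$ of $V$, a number $\rho>0$, and points $y_i^\pm\in K$ with $f'(\bar x)(y_i^\pm-\bar x)=\pm\rho v_i$. For $w=\sum_iw_iv_i$ put
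\[
x[w]=x+\rho^{-1}\sum_i|w_i|\,(y_i^{\sgn w_i}-x).
\]
Then $f(x[w])=f(x)+w+r(w)$, where $r$ is continuous and
\[
|r(w)|\le C(|x-\bar x|+|w|)|w|\le|w|/2
\]
for $x$ near $\bar x$ and $w$ near $0$. By Brouwer's theorem, $w\mapsto u-r(w)$ has a fixed point with $|w|\le2|u|$. The point $x[w]$ has the required form, with $\tau=\rho^{-1}\sum_i|w_i|$.
\end{proof}

The main theorem uses the following hypothesis, which places no condition on the minimizers.
\begin{itemize}
\item[\Reg] Some feasible pair is regular, or else $\Pi$ is scalar and $\sigma_x$ is not identically zero for some $x\in\Fcal$.
\end{itemize}

\begin{proposition}\label{prop:regular}
Assume \Reg. Then:
\begin{enumerate}
\item[\upshape(i)] there is $x^\sharp\in\Fcal$ with $N_{x^\sharp}(H)\ge c\tr H$ for all $H\in\Hcal_+$;
\item[\upshape(ii)] every $H\in\Hcal$ with $Q_H\ge-1$ on $K$ satisfies $H+CH_0\succeq0$.
\end{enumerate}
\end{proposition}

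\begin{proof}
Let $\bar x$ be regular. Apply Lem.~\ref{lem:correct} to an interior point $x$ close to $\bar x$, with $u=-f(x)$. Since $\tau<1$, we obtain a feasible interior point $x^\sharp$, close enough to $\bar x$ that $f'(x^\sharp)$ is onto. Then $\sigma_{x^\sharp}$ is a norm, which gives (i). The lemma with $x=\bar x$ shows that $f(K)$ contains a ball about $0$, which gives (ii).

In the scalar case, (i) follows from Prop.~\ref{prop:variance}(v) with $H=H_0$, and (ii) holds because $Q_{H_0}$ is positive somewhere on $K$.
\end{proof}

\section{Two finite-level estimates}\label{sec:estimates}
We now show that level $n$ can lower $Q_H$ by about $N_x(H)/n$, and by no more. In this section the constants $C$ and $n_0$ depend only on $\varepsilon$, on $K$, and on upper bounds for $|f|$ and $|p|$ on $K$.

The first estimate measures some copies and conditions on the outcomes, an idea of Brand\~ao and Harrow~\cite{BH} that is used for convex bodies in~\cite{ZKSP,Plavala}. To obtain the exact coefficient, we then choose a measurement of nearly minimal variance for each outcome. For simplices, a variance term of this kind is familiar from Voronovskaya's formula for Bernstein polynomials and from the expansion of exchangeable laws in~\cite{CFV}. For qubits it appears in spin-squeezing inequalities~\cite{TKGB}.

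\begin{proposition}\label{prop:outer}
Let $0<\varepsilon<1$ and $n\ge n_0$. For each $L\in\Lcal_n$ there is a finitely supported probability measure $\mu$ on $K$ such that $|L(p)-\int p\,d\mu|\le C/n$ and, for all $H\succeq0$,
\begin{equation}\label{eq:outer}
L(Q_H)\ge\int\Bigl[(1-\varepsilon)Q_H(x)-\frac{1+\varepsilon}nN_x(H)\Bigr]d\mu(x)-\frac{C\tr H}{n^2}.
\end{equation}
If $L$ is feasible for the stronger hierarchy, then also $\int|f|^2d\mu\le C/n^2$.
\end{proposition}

\begin{proof}
\emph{Step 1: conditioning.} Enclose $K_A$ and $K_B$ in fixed simplices. The barycentric coordinates form measurements whose outcomes are vertices. On the $j$-th pair of copies they produce a bounded random vector $X_j\in\R^d$ with $\E_xX_j=x$. Let $k=\lfloor\varepsilon n/8\rfloor$ and
\[
X'=\frac1k\sum_{j=1}^kX_j,\qquad X=\frac1k\sum_{j=k+1}^{2k}X_j.
\]
Let $w=(X_1,\dots,X_k)$, and let $F_w$ be the corresponding $k$-product. The probability of $w$ is $\pi_w=L(F_w)$. If $\pi_w=0$, then $L(F_wP)=0$ for all $P\in\Pcal_{n-k}$ by~\eqref{eq:unit}, and we discard $w$. Otherwise $L_w(P)=L(F_wP)/\pi_w$ defines an element of $\Lcal_{n-k}$, which describes the remaining copies given $w$. Thus $L=\sum_w\pi_wL_w$ on $\Pcal_{n-k}$.

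Let $x_w=(a_w,b_w)$ be the value of $L_w$ on the coordinate functions. An affine function that is nonnegative on $K_A$ is nonnegative at $a_w$, and likewise for $K_B$. Hence $x_w\in K$. We let $\mu$ give mass $\pi_w$ to $x_w$.

The $X_j$ are exchangeable under $L$. The joint law of the differences $D_j=X_{k+j}-X_j$ is therefore invariant under sign changes of individual terms. The average of $|\sum_j\pm D_j|^4$ over all signs is at most $3(\sum_j|D_j|^2)^2$, so $\E_L|X-X'|^4\le C/k^2$. Since $x_w-X'=\E_L[X-X'\mid w]$, Jensen's inequality and the triangle inequality give $\E_L|X-x_w|^4\le C/k^2$. Consequently,
\begin{equation}\label{eq:rho}
\rho_w:=\E_{L_w}|X-x_w|^2+\frac1k\qquad\text{satisfies}\qquad\sum_w\pi_w\rho_w^2\le\frac C{n^2}.
\end{equation}

\emph{Step 2: central moments.} Fix $w$, and write $(u,v)=x-x_w$ and $(\hat u,\hat v)=X-x_w$. Under $\E_x$ the vectors $\hat u$ and $\hat v$ are independent, with means $u$ and $v$, and
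\begin{equation}\label{eq:cov}
\E_x\hat u\hat u\T=uu\T+\Gamma_A(a)/k,\qquad\E_x\hat v\hat v\T=vv\T+\Gamma_B(b)/k.
\end{equation}
Here $\Gamma_A$ and $\Gamma_B$ are fixed matrices of polynomials of degree at most two. Let $P(u,v)\in\Pcal_2$ be a monomial of total degree at least two. By~\eqref{eq:cov}, $\E_xP(\hat u,\hat v)-P(u,v)$ is an element of $\Pcal_2$ with coefficients $O(1/k)$. Also $|P(\hat u,\hat v)|\le C|X-x_w|^2$. By~\eqref{eq:expectation} and compactness of $\Lcal_2$,
\begin{equation}\label{eq:central}
|L_w(P)|\le C\rho_w.
\end{equation}
Since $L_w(u)=0$ and $L_w(v)=0$, it follows that
\begin{equation}\label{eq:means}
|L_w(p)-p(x_w)|\le C\rho_w,\qquad|L_w(f)-f(x_w)|\le C\rho_w.
\end{equation}
Together with~\eqref{eq:rho}, this proves the claim about $p$. It also proves the last assertion, because the stronger constraint gives $L_w(f)=0$.

\emph{Step 3: one square.} Let $|h|=1$ and expand
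\[
\varphi:=\langle h,f\rangle=\varphi(x_w)+g_A(a)+g_B(b)+u\T Mv,
\]
where $g_A$ and $g_B$ are affine and vanish at $a_w$ and $b_w$, and the matrix $M$ is bounded. Choose any measurement with $\sum_ic_ie_i=g_A$, and put $s_A=\sum_ic_i^2e_i$. Perform it on the $m=n-2k$ unused copies of $K_A$, and let $\hat g_A$ be the average of the observed values $c_i$. Define $s_B$ and $\hat g_B$ in the same way, and set
\[
Y=\varphi(x_w)+\hat g_A+\hat g_B+\hat u\T M\hat v.
\]
The three random terms are independent under $\E_x$. Hence $\E_xY=\varphi$ and
\[
\E_xY^2=\varphi^2+\frac{s_A-g_A^2}m+\frac{s_B-g_B^2}m+J,
\]
where, by~\eqref{eq:cov},
\[
J=\frac{v\T M\T\Gamma_AMv+u\T M\Gamma_BM\T u}k+\frac{\tr(M\T\Gamma_AM\Gamma_B)}{k^2}.
\]
The first numerator is a bounded combination of the monomials in~\eqref{eq:central}. Thus $|L_w(J)|\le C\rho_w^2$, with $C$ independent of the measurements chosen for $g_A$ and $g_B$.

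The inequality $\E_{L_w}\hat g_A^2\ge0$ reads $-L_w(g_A^2)\le s_A(a_w)/(m-1)$. Therefore $L_w(s_A-g_A^2)/m\le s_A(a_w)/(m-1)$, and the same holds for $K_B$. Now use $\E_{L_w}Y^2\ge(\E_{L_w}Y)^2$ and take the infimum over both measurements:
\[
L_w(\varphi^2)\ge L_w(\varphi)^2-\frac{\sigma_{x_w}(h)^2}{m-1}-C\rho_w^2.
\]
By~\eqref{eq:means}, $L_w(\varphi)^2\ge(1-\varepsilon)\varphi(x_w)^2-C\rho_w^2$. Moreover, $1/(m-1)\le(1+\varepsilon)/n$ for $n\ge n_0$. By homogeneity, every $h\in V$ satisfies
\[
L_w(\langle h,f\rangle^2)\ge(1-\varepsilon)\langle h,f(x_w)\rangle^2-\frac{1+\varepsilon}n\sigma_{x_w}(h)^2-C\rho_w^2|h|^2.
\]
Sum over a decomposition of $H$ and optimize the decomposition separately for each $w$. Averaging over $w$ with~\eqref{eq:rho} gives~\eqref{eq:outer}.
\end{proof}

For the converse we need functionals with a prescribed, possibly indefinite, covariance. We use two classical ideas. An imaginary Gaussian displacement has negative variance. A long product of affine functions looks like a Gaussian function on the scale $n^{-1/2}$, as in Le Cam's local asymptotic normality~\cite{vdV}. The difficulty is that the functional must be nonnegative on every $n$-product, with no error. The next lemma provides a margin that absorbs the approximation error.

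\begin{lemma}\label{lem:gauss}
Given $0<\varepsilon<1$, $t\ge1$ and an integer $r\ge1$, there are $R\ge1$ and $c_0>0$ with the following property. Let $\Sigma$ be a real symmetric $r\times r$ matrix with $\norm\Sigma_{\rm op}\le t$. Then there is a random vector $Z\in\mathbb C^r$, whose law is invariant under negation and under conjugation, such that $|Z|\le R$, $\norm{\E ZZ\T+\Sigma}_{\rm op}\le\varepsilon$, and
\[
\E\psi(Z)\ge c_0\,\E\psi(\re Z),\qquad\psi(u)=\exp\bigl(z\T u-\tfrac12u\T Ju\bigr),
\]
for all $z\in\R^r$ and all $J$ with $0\preceq J\preceq2I$ and $J^{1/2}\Sigma J^{1/2}\preceq(1-\varepsilon)I$.
\end{lemma}

\begin{proof}
Put $S=\Sigma+tI$, so that $0\preceq S\preceq2tI$. Let $X$, $X_1$ and $Y$ be independent centered real Gaussian vectors with covariances $tI$, $2tI$ and $S$. The densities of $X$ and $X_1$ satisfy
\begin{equation}\label{eq:densities}
\gamma(u)=2^{r/2}e^{-|u|^2/(4t)}\gamma_1(u).
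\end{equation}
The law of $Z$ will be the normalization of the measure $\nu$ given by
\[
\int\phi\,d\nu=\E\bigl[\phi(X+\mathrm iY);\,|X|\le R_1,\,|Y|\le T\bigr]+\eta\,\E\bigl[\phi(X_1);\,|X_1|\le R_1\bigr].
\]
It has the required symmetries, and $R=R_1+T$ bounds its support. We have $\E(X+\mathrm iY)(X+\mathrm iY)\T=-\Sigma$. We may therefore fix $\eta>0$ so small that the moment estimate holds for all large $T$ and $R_1$, uniformly in $\Sigma$. We now choose $T$, and then $R_1$.

Let $\alpha=\E\psi(X)$ and $\alpha_1=\E\psi(X_1)$, so that $\alpha\le2^{r/2}\alpha_1$. Gaussian integration gives, for $v\in\R^r$,
\[
\E\psi(X+\mathrm iv)=\alpha\exp\bigl(\mathrm i\tilde z\T v+\tfrac12v\T\tilde Jv\bigr),
\]
where $\tilde z=(I+tJ)^{-1}z$ and $\tilde J=J(I+tJ)^{-1}$. The hypotheses on $J$ imply
\[
\tilde J^{1/2}S\tilde J^{1/2}\preceq I-\varepsilon(I+tJ)^{-1}\preceq(1-\varepsilon')I,\qquad\varepsilon'=\frac\varepsilon{1+2t}.
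\]
Write $Y=S^{1/2}G$ with $G$ standard Gaussian. Then $Y\T\tilde JY\le(1-\varepsilon')|G|^2$. Hence $\exp(\mathrm i\tilde z\T Y+\frac12Y\T\tilde JY)$ is integrable. Its expectation is positive, being a value of the Fourier transform of a centered Gaussian function. The event $|Y|>T$ contributes at most
\[
\E\bigl[e^{(1-\varepsilon')|G|^2/2};\,|G|>T/\sqrt{2t}\,\bigr]
\]
in modulus. We can thus fix $T$, independently of $z$, $J$ and $\Sigma$, such that
\begin{equation}\label{eq:tail}
\E\bigl[\psi(X+\mathrm iY);\,|Y|\le T\bigr]\ge-\eta\alpha_1/4.
\end{equation}

Put $\beta=\E[\psi(X_1);\,|X_1|\le R_1]$ and $\mathcal I=\int\psi\,d\nu-\eta\beta/2$. By~\eqref{eq:densities},
\[
\int\psi(\re u)\,d\nu(u)\le(2^{r/2}+\eta)\beta.
\]
It is therefore enough to find one $R_1$ for which $\mathcal I\ge0$ always holds.

Since $|\psi(u+\mathrm iv)|\le e^{|v|^2}\psi(u)$ for real $u$ and $v$,
\[
\mathcal I\ge\int_{|u|\le R_1}\psi(u)\Bigl(\frac\eta2\gamma_1(u)-e^{T^2}\gamma(u)\Bigr)du.
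\]
By~\eqref{eq:densities}, there is $R_0\ge1$ such that the bracket is at least $\eta\gamma_1(u)/4$ for $|u|\ge R_0$. Let $R_1\ge3R_0$ and $z\ne0$. The ball $|u|\le R_0$ contributes at least $-e^{T^2+R_0|z|}$. The ball of radius $R_0/2$ about $2R_0z/|z|$ contributes at least $c\,e^{3R_0|z|/2}$. The rest contributes a nonnegative amount. Hence $\mathcal I\ge0$ for $|z|\ge z_0$, where $z_0$ does not depend on $R_1$, $J$ or $\Sigma$.

For $|z|\le z_0$ we have $\psi(u)\le e^{z_0|u|}$ on $\R^r$. So $\mathcal I$ converges as $R_1\to\infty$, uniformly in these $z$ and in $J$ and $\Sigma$. By~\eqref{eq:tail} and the symmetry of $X_1$, the limit is at least
\[
\eta\alpha_1/4\ge(\eta/4)\,\E e^{-|X_1|^2}>0.
\]
A sufficiently large $R_1$ therefore works for all $z$.
\end{proof}

\begin{proposition}\label{prop:inner}
Let $0<\varepsilon<1$ and $n\ge n_0$. For each $x\in K$ and each $H\succeq0$ there is $L\in\Lcal_n$ such that $|L(p)-p(x)|\le C/n$ and
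\begin{equation}\label{eq:inner}
L(Q_H)\le(1+\varepsilon)Q_H(x)-\frac{1-\varepsilon}nN_x(H)+\frac{C\tr H}{n^2}.
\end{equation}
\end{proposition}

\begin{proof}
We take $\varepsilon<1/9$ and prove the statement with $9\varepsilon$ in place of $\varepsilon$. If $N_x(H)=0$, evaluation at $x$ works. Assume $N_x(H)>0$.

\emph{Step 1: the covariance.} Apply John's ellipsoid theorem to the quotient of $\R^d$ by the null space of $\norm\cdot_x$. It gives a surjection $T:\R^d\to\R^r$ and a norm $\norm\cdot$ on $\R^r$ with
\[
\norm\gamma_x=\norm{T\gamma},\qquad|\xi|\le\norm\xi\le\sqrt d\,|\xi|.
\]
By Prop.~\ref{prop:variance}(iii), $\norm T_{\rm op}\le C$. Put $G=Tf'(x)\T$ and $H'=GHG\T$. Since $\sigma_x(h)=\norm{Gh}$,
\begin{equation}\label{eq:compare}
\tr(GBG\T)\le N_x(B)\le d\tr(GBG\T)\qquad(B\succeq0).
\end{equation}
As~\eqref{eq:inner} is homogeneous in $H$, we may assume $\tr H'=1$. Then $1\le N_x(H)\le d$. We claim that some symmetric matrix $\Sigma$ satisfies
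\begin{equation}\label{eq:Sigma}
\xi\T\Sigma\xi\le\norm\xi^2\ \ (\xi\in\R^r),\qquad\tr(\Sigma H')\ge(1-\varepsilon)N_x(H),\qquad\norm\Sigma_{\rm op}\le t,
\end{equation}
where $t\ge1$ depends only on $\varepsilon$ and $d$.

The function $N(M)=\inf\{\sum_j\norm{\xi_j}^2:M=\sum_j\xi_j\xi_j\T\}$ is sublinear on the positive semidefinite cone. Let $\Sigma$ be a subgradient at the interior point $M=H'+\delta I$, where $0<\delta<1$. Then $\tr(\Sigma M)=N(M)$, and $\tr(\Sigma M')\le N(M')$ for all $M'\succeq0$. This gives the first property and $\Sigma\preceq dI$. The third property follows, once $\delta$ is fixed, from
\[
\delta\tr(dI-\Sigma)\le\tr((dI-\Sigma)M)\le d(1+d).
\]
For the second, let $M=\sum_j\xi_j\xi_j\T$ and $h_j=HG\T M^{-1}\xi_j$. With $S=GH^{1/2}$ we have $S\T(SS\T+\delta I)^{-1}S\preceq I$. Hence the remainder $B=H-\sum_jh_jh_j\T$ is positive semidefinite. Direct computation gives
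\[
GBG\T=\delta H'M^{-1}\preceq\delta I,\qquad\sum_j|Gh_j-\xi_j|^2=\delta^2\tr M^{-1}\le d\delta.
\]
By~\eqref{eq:compare} and the triangle inequality,
\[
N_x(H)\le\bigl(N(M)^{1/2}+d\sqrt\delta\,\bigr)^2+d^2\delta.
\]
On the other hand, $\tr(\Sigma H')=N(M)-\delta\tr\Sigma\ge N(M)-d^2\delta$. Since $N(M)\le d(1+d)$ and $N_x(H)\ge1$, a small $\delta=\delta(\varepsilon,d)$ gives~\eqref{eq:Sigma}.

\emph{Step 2: the functional.} Let $Z$ be given by Lem.~\ref{lem:gauss} for the matrix $(1-4\varepsilon)\Sigma$, with $R$ and $c_0$ valid for all $r\le d$. Fix an interior point $x^\circ$ of $K$. The nonnegative affine functions on $K$ with maximum $1$ form a compact set. Hence there are $\beta>0$ and a finite set $\Ycal\subset K$ such that every nonnegative affine function $e$ on $K$ satisfies
\[
\max_Ke\le\beta e(x^\circ),\qquad\max_\Ycal e\ge(1-\varepsilon/8)\max_Ke.
\]
Set
\[
\eta=\frac\varepsilon{R^2},\qquad\Lambda=\frac{4R^2+\log(|\Ycal|/\eta)}\varepsilon,\qquad\tau=\frac\Theta n.
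\]
The constant $\Theta$ will be chosen large in terms of $\varepsilon$, $R$, $c_0$, $\beta$ and $\Lambda$. After that, $n_0$ is chosen so that $\tau\le\varepsilon/2$. For $u\in\mathbb C^r$ and $y\in K$ put
\[
x(u)=(1-\tau)x+\tau x^\circ+\frac{T\T u}{\sqrt n},\qquad x(u,y)=\frac{x(u)+\Lambda y/n}{1+\Lambda/n},
\]
and define
\begin{equation}\label{eq:functional}
L(P)=(1-\eta)\,\E P(x(Z))+\frac\eta{|\Ycal|}\sum_{y\in\Ycal}\E P(x(\re Z,y)).
\end{equation}
This functional is real by conjugation invariance, and $L(1)=1$.

\emph{Step 3: positivity.} Let $F=e_1\cdots e_{2n}$ be a nonzero $n$-product. The point $x(0)$ is interior, so we may normalize $e_i(x(0))=1$. Then
\begin{equation}\label{eq:factors}
e_i(x)\le\frac1{1-\tau}\le2,\qquad\max_Ke_i\le\frac{\beta n}\Theta,\qquad e_i(x(u))=1+\xi_i\T u,
\end{equation}
where $\xi_i=T\nabla e_i/\sqrt n$. Prop.~\ref{prop:variance}(i) gives $|\xi_i|^2\le2\beta/\Theta$. Hence
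\[
|\xi_i\T u|\le\chi:=R\sqrt{2\beta/\Theta}\qquad(|u|\le R).
\]
We require $\chi\le1/2$. Then all factors are positive at the points $x(\re Z)$ and $x(\re Z,y)$. In particular, the second term of $L(F)$ is nonnegative.

Put $U=\max_K\frac1n\sum_{i=1}^{2n}e_i-1$. The average of the $n$ factors on $K_A$ has maximum at least $1$, and so does the average of the $n$ factors on $K_B$. These two maxima add up to $U+1$. Thus $U\ge1$, and each maximum is at most $U$. For each party, the functions $e_i/(nU)$ can therefore be completed to a measurement by one further outcome. Given real numbers $c_i$, assign the value $\sqrt n\,Uc_i$ to outcome $i$ and the value $0$ to the further outcome. By~\eqref{eq:Var},
\[
\Bigl\lVert\sum_ic_i\xi_i\Bigr\rVert^2\le U\sum_ic_i^2e_i(x)\le\frac U{1-\tau}\sum_ic_i^2.
\]
Let $z=\sum_i\xi_i$ and $J=\sum_i\xi_i\xi_i\T$. By the polar decomposition, for every unit vector $v$ we can write $J^{1/2}v=\sum_ic_i\xi_i$ with $\sum_ic_i^2\le1$. Together with~\eqref{eq:Sigma}, this gives
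\begin{equation}\label{eq:J}
J\preceq\frac U{1-\tau}I,\qquad J^{1/2}\Sigma J^{1/2}\preceq\frac U{1-\tau}I.
\end{equation}

Suppose first that $U\le1+2\varepsilon$. Then $U/(1-\tau)\le1+3\varepsilon$, and $(1-4\varepsilon)(1+3\varepsilon)\le1-\varepsilon$. So Lem.~\ref{lem:gauss} applies to the function $\psi$ defined by $z$ and $J$. For $|u|\le R$, expanding the logarithm of each factor gives
\[
F(x(u))=\psi(u)e^\zeta,\qquad|\zeta|\le\sum_i|\xi_i\T u|^3\le2\chi R^2.
\]
For large $\Theta$ it follows that
\[
|F(x(u))-\psi(u)|\le(e^{2\chi R^2}-1)e^{R^2}\psi(\re u)\le c_0\psi(\re u).
\]
Hence $\E F(x(Z))\ge0$, and $L(F)\ge0$.

Suppose now that $U>1+2\varepsilon$. We show that the second term in~\eqref{eq:functional} dominates the first. Let $u,v\in\R^r$ with $|u+\mathrm iv|\le R$. Since $1+\xi_i\T u\ge1/2$, \eqref{eq:J} gives
\begin{equation}\label{eq:loss}
|F(x(u+\mathrm iv))|\le F(x(u))\,e^{2v\T Jv}\le F(x(u))\,e^{4UR^2}.
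\end{equation}
Choose $y\in\Ycal$ with $\frac1n\sum_ie_i(y)\ge(1-\varepsilon/8)(U+1)$. We have
\[
\frac{F(x(u,y))}{F(x(u))}=\Bigl(1+\frac\Lambda n\Bigr)^{-2n}\prod_i(1+t_i),\qquad t_i=\frac{\Lambda e_i(y)}{n(1+\xi_i\T u)}.
\]
By~\eqref{eq:factors}, $0\le t_i\le2\Lambda\beta/\Theta$. For large $\Theta$ we thus have $\log(1+t_i)\ge(1-\varepsilon/8)\Lambda e_i(y)/n$, and so
\[
\log\frac{F(x(u,y))}{F(x(u))}\ge\Lambda\bigl((1-\varepsilon/4)(U+1)-2\bigr)\ge\varepsilon\Lambda U.
\]
The last step uses $U-1\ge2\varepsilon U/(1+2\varepsilon)\ge3\varepsilon U/2$ and $U+1\le2U$. By the choice of $\Lambda$ and since $U\ge1$, we have $(\eta/|\Ycal|)e^{\varepsilon\Lambda U}\ge e^{4UR^2}$. Comparison with~\eqref{eq:loss} gives $L(F)\ge0$. This proves $L\in\Lcal_n$.

\emph{Step 4: the values.} Let $\tilde Z$ be distributed as $Z$ with probability $1-\eta$ and as $\re Z$ otherwise. Then $L$ is the expectation of evaluation at a random point of the form $x+T\T\tilde Z/\sqrt n+O(1/n)$. Since $\E\tilde Z=0$, we get $|L(p)-p(x)|\le C/n$. At this point $f$ takes the value
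\[
f(x)+G\T\tilde Z/\sqrt n+\varrho,\qquad|\varrho|\le C/n.
\]
Expand $Q_H$ bilinearly. The cross term between the first two summands has mean zero. By Cauchy--Schwarz and $|H^{1/2}G\T\tilde Z|\le R$, the terms containing $\varrho$ have total modulus at most
\[
\varepsilon Q_H(x)+\frac\varepsilon n+\Bigl(1+\frac{1+R^2}\varepsilon\Bigr)|\varrho|^2\tr H.
\]
Finally, Lem.~\ref{lem:gauss}, \eqref{eq:Sigma} and $\eta R^2=\varepsilon$ give
\[
\E\tilde Z\T H'\tilde Z\le-(1-\eta)(1-4\varepsilon)\tr(\Sigma H')+2\varepsilon\le-(1-6\varepsilon)N_x(H)+2\varepsilon.
\]
Since $N_x(H)\ge1$, we conclude that
\[
L(Q_H)\le(1+\varepsilon)Q_H(x)-\frac{1-9\varepsilon}nN_x(H)+\frac{C\tr H}{n^2}.\qedhere
\]
\end{proof}

\section{The quantitative theorems}\label{sec:theorems}
We begin with a bound under exactly the hypotheses of \cite[Thm.~5.4]{Zeiss}. For $s\ge0$ let
\[
\omega(s)=\max\Bigl\{p^*-\int p\,d\mu:\int|f|^2d\mu\le s\Bigr\},
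\]
where $\mu$ ranges over the probability measures on $K$. Weak compactness gives $\omega(s)\to0$ as $s\to0$.

\begin{theorem}\label{thm:rates}
Let $\Fcal\ne\varnothing$ and let $\Pi$ satisfy \HD. For all $n\ge2$,
\[
0\le p^*-p_n^\Pi\le\omega(C/n)+C/n,\qquad0\le p^*-q_n\le\omega(C/n^2)+C/n.
\]
In particular, suppose that for some $0<\theta\le1$
\begin{equation}\label{eq:holder}
p^*-p(x)\le c|f(x)|^\theta\qquad(x\in K).
\end{equation}
Then $p^*-p_n^\Pi=O(n^{-\theta/2})$ and $p^*-q_n=O(n^{-\theta})$. Such a $\theta$ exists whenever $K_A$ and $K_B$ are semialgebraic.
\end{theorem}

\begin{proof}
Finitely many levels can be absorbed in $C$. Apply Prop.~\ref{prop:outer} with $\varepsilon=1/2$ to an optimal $L$. For the polarization hierarchy, $L(Q_{H_0})=0$, so~\eqref{eq:outer} and Prop.~\ref{prop:variance}(iv) give $\int|f|^2d\mu\le C/n$. For the stronger hierarchy this integral is at most $C/n^2$. In both cases $L(p)\ge\int p\,d\mu-C/n$, which proves the two bounds.

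Under~\eqref{eq:holder}, Jensen's inequality gives $\omega(s)\le cs^{\theta/2}$. If $K$ is semialgebraic, the continuous semialgebraic function $\max\{p^*-p,0\}$ vanishes wherever $|f|$ does. By the {\L}ojasiewicz inequality \cite[Cor.~2.6.7]{BCR}, some positive integer power of it is at most $C|f|$ on $K$. This is~\eqref{eq:holder}.
\end{proof}

The bound in Thm.~\ref{thm:rates} depends on $\Pi$ only through a constant, and it ignores the variances. The function $\Delta$ of~\eqref{eq:Delta} retains both, and it bounds the error from both sides. Write
\[
\Phi_s(H)=\sup_{x\in K}\bigl[p^*-p(x)-Q_H(x)+sN_x(H)\bigr],\qquad\Delta(s)=\inf_{H\in\Hcal_+}\Phi_s(H).
\]
The function $\Delta$ is nondecreasing, and $0\le\Delta\le p^*-\min_Kp$.

\begin{theorem}[Sharp form of {\cite[Thm.~5.4]{Zeiss}}]\label{thm:main}
Assume \HD{} and \Reg. For every $0<\varepsilon<1$ there is $C$ such that
\[
\Delta\Bigl(\frac{1-\varepsilon}n\Bigr)-\frac Cn\ \le\ p^*-p_n^\Pi\ \le\ \Delta\Bigl(\frac{1+\varepsilon}n\Bigr)+\frac Cn\qquad(n\ge2).
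\]
\end{theorem}

\begin{proof}
We may assume that $n$ is large. Since $\varepsilon$ is arbitrary, it suffices to prove the bounds with the arguments
\[
s_-=\frac{1-\varepsilon}{(1+\varepsilon)n},\qquad s_+=\frac{1+\varepsilon}{(1-\varepsilon)n}.
\]
Let $x^\sharp$ be as in Prop.~\ref{prop:regular}.

For the upper bound, choose $H\in\Hcal_+$ with $\Phi_{s_+}(H)\le\Delta(s_+)+1/n$. Testing the supremum at $x^\sharp$ gives $s_+\tr H\le C$, so $\tr H\le Cn$. Let $L$ be optimal at level $n$. Since $L(Q_H)=0$, Prop.~\ref{prop:outer} yields
\[
p_n^\Pi=L(p)+\frac{L(Q_H)}{1-\varepsilon}\ge p^*-\Phi_{s_+}(H)-\frac Cn-\frac{C\tr H}{n^2}\ge p^*-\Delta(s_+)-\frac Cn.
\]

For the lower bound, use~\eqref{eq:minimax} to choose $\tilde H\in\Hcal$ such that
\[
L(p+Q_{\tilde H})\ge p_n^\Pi-1/n\qquad(L\in\Lcal_n).
\]
Point evaluations show that $Q_{\tilde H}\ge-C$ on $K$. By Prop.~\ref{prop:regular}(ii), $H=\tilde H+CH_0$ belongs to $\Hcal_+$ for a suitable $C$. Prop.~\ref{prop:outer} gives $L(Q_{H_0})\ge-C/n$ for every $L\in\Lcal_n$. Hence
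\[
L(p+Q_H)\ge p_n^\Pi-C/n\qquad(L\in\Lcal_n).
\]
Insert the functionals of Prop.~\ref{prop:inner}. For every $x\in K$ we obtain
\[
p_n^\Pi\le p(x)+(1+\varepsilon)Q_H(x)-\frac{1-\varepsilon}nN_x(H)+\frac{C\tr H}{n^2}+\frac Cn.
\]
At $x=x^\sharp$ this gives $(c/n-C/n^2)\tr H\le C$, so again $\tr H\le Cn$. Taking the infimum over $x$ now yields
\[
p^*-p_n^\Pi\ge\Phi_{s_-}((1+\varepsilon)H)-C/n\ge\Delta(s_-)-C/n.\qedhere
\]
\end{proof}

\begin{corollary}\label{cor:power}
Assume \HD{} and \Reg, and let $K_A$ and $K_B$ be semialgebraic. Then either $p^*-p_n^\Pi=O(1/n)$, or there are $\kappa>0$ and a rational $\alpha\in(0,1)$ such that
\[
p^*-p_n^\Pi\sim\Delta(1/n)\sim\kappa n^{-\alpha}.
\]
\end{corollary}

\begin{proof}
Apply Carath\'eodory's theorem for cones to the vectors $(e_i,c_ie_i,c_i^2e_i(a))$. It shows that a bounded number of outcomes suffices in~\eqref{eq:Var}. Applied to the vectors $(h_jh_j\T,\sigma_x(h_j)^2)$, it bounds the number of terms needed for $N_x(H)$. By the Tarski--Seidenberg theorem, $\Delta$ is therefore semialgebraic~\cite{BCR}.

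Thms.~\ref{thm:rates} and~\ref{thm:main} give $\Delta(s)\to0$ as $s\to0$. By Puiseux's theorem, either $\Delta$ vanishes near $0$, or $\Delta(s)\sim\kappa s^\alpha$ with $\kappa>0$ and rational $\alpha>0$. If $\Delta(s)=O(s)$, Thm.~\ref{thm:main} gives the first alternative. Otherwise $\alpha<1$, and letting $\varepsilon\to0$ in that theorem gives the second.
\end{proof}

The next two examples show that the exponent $\theta/2$ is attained and that \Reg{} cannot be omitted.

\begin{example}\label{ex:sharp}
Let $K_A=[-1,1]^k$, $K_B=[-1,1]$, $p=a_1(b-\frac12)$ and
\[
f=\bigl(a_1-b,\ a_2-a_1b,\ \dots,\ a_k-a_{k-1}b,\ a_k(b-\tfrac12)\bigr).
\]
The feasible pairs have $a_j=b^j$ with $b\in\{0,\frac12\}$, and both attain $p^*=0$. On $K$ we have $|a_j-b^j|\le C|f|$, and hence $|b^k(b-\frac12)|\le C|f|$. So~\eqref{eq:holder} holds with $\theta=1/k$.

The feasible pair with $b=\frac12$ is interior, and $f'$ is invertible there. Thus \Reg{} holds, and testing at this pair gives $\Phi_s(H)\ge cs\tr H$. For small $s$, testing at $b=s^{1/(2k)}$ and $a_j=b^j$ gives
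\[
\Phi_s(H)\ge\tfrac14s^{1/(2k)}-s\tr H.
\]
Together these imply $\Delta(s)\ge cs^{1/(2k)}$. By Thms.~\ref{thm:rates} and~\ref{thm:main}, the error has exact order $n^{-1/(2k)}$ for every $\Pi$ satisfying \HD.
\end{example}

\begin{example}\label{ex:disc}
Let $K_A$ be the unit disc, let $K_B$ be a singleton, and take $f=(1-a_2)/2$, $p=-a_1$ and $\Pi=\id$. Then $p^*=0$. The disc is the set of real $2\times2$ density matrices, and $f$ is the expectation of a projection. So $N_x(H)=Hf(1-f)$ by Ex.~\ref{ex:quantum}. At the boundary point with $f=s/(1+s)$ and $a_1>0$, the terms of $\Phi_s(H)$ containing $H$ cancel. Hence $\Delta(s)\ge2\sqrt s/(1+s)$.

Now let $L\in\Lcal_n$ satisfy $L(f^2)=0$. By~\eqref{eq:unit}, $L(f^2P)=0$ for all $P\in\Pcal_{n-2}$. For $t>0$ the functions $e_\pm=t(1-f)+f/t\pm a_1$ are nonnegative on the disc. Letting $t\to0$ in $L(e_\pm f)\ge0$ gives $L(a_1f)=0$. For $t=n^{-1/2}$ we then get
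\[
0\le L\bigl(e_-(1-f)^{n-1}\bigr)=t(1-nL(f))+L(f)/t-L(a_1)=n^{-1/2}-L(a_1).
\]
Thus $p^*-p_n^{\id}\le n^{-1/2}$, and the lower bound of Thm.~\ref{thm:main} fails.
\end{example}

We next evaluate $\Delta$ in the nondegenerate case. A \emph{multiplier} at a minimizer $x^*$ is a vector $\lambda\in V$ such that
\[
\langle\nabla p(x^*)+f'(x^*)\T\lambda,\ y-x^*\rangle\ge0\qquad(y\in K).
\]

\begin{theorem}\label{thm:constant}
Let $\Pi$ satisfy \HD. Suppose that~\eqref{eq:problem} has a unique minimizer $x^*$, which is regular and has a unique multiplier $\lambda$. Then
\begin{equation}\label{eq:kappa}
\lim_{n\to\infty}\sqrt n\,(p^*-p_n^\Pi)=\kappa_\Pi:=\inf_{H\in\Hcal,\ H\succ0}\sqrt{\langle\lambda,H^{-1}\lambda\rangle\,N_{x^*}(H)}.
\end{equation}
Moreover, $\kappa_\Pi\ge\kappa_{\id}=\sigma_{x^*}(\lambda)$, and $p^*-q_n=O(1/n)$.
\end{theorem}

\begin{proof}
Lem.~\ref{lem:correct} with $u=-f(x)$ gives~\eqref{eq:holder} with $\theta=1$ on an open neighbourhood of $x^*$ in $K$. Outside it, $|f|$ is bounded away from zero on the compact set where $p\le p^*$. So~\eqref{eq:holder} holds on $K$ with $\theta=1$, and Thm.~\ref{thm:rates} gives the claim about $q_n$. Prop.~\ref{prop:variance}(v) gives $\kappa_\Pi\ge\sigma_{x^*}(\lambda)$. For $\Pi=\id$, the choice $H=\lambda\lambda\T+\delta I$ with $\delta\to0$ gives equality.

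By Thm.~\ref{thm:main}, it remains to show that $\Delta(t^2)/t\to\kappa_\Pi$ as $t\downarrow0$. Replacing $H$ by $H/t$ gives $\Delta(t^2)/t=\inf_{H\in\Hcal_+}\Psi_t(H)$, where
\[
\Psi_t(H)=\sup_{x\in K}\Bigl[\frac{p^*-p(x)}t-\frac{Q_H(x)}{t^2}+N_x(H)\Bigr]\ge0.
\]
Fix a sequence $t_j\downarrow0$; we may pass to subsequences freely.

\emph{A perturbation estimate.} We use a standard argument of sensitivity analysis~\cite{BS}. The function
\[
m(u)=\inf\{\langle\nabla p(x^*),w\rangle:w\in\R_+(K-x^*),\ f'(x^*)w=u\}
\]
is finite and sublinear on $V$. Its linear minorants are the maps $u\mapsto-\langle\lambda',u\rangle$ with $\lambda'$ a multiplier. Since $m$ is their supremum, $m(u)=-\langle\lambda,u\rangle$.

Let $\delta>0$, let $x_j\to x^*$ in $K$, and let $u_j\to u$ in $V$. Choose $w=\gamma(y-x^*)$ that attains $m(u)$ up to $\delta/2$. The step from $x_j$ to $x_j+t_j\gamma(y-x_j)$ changes $f$ by $t_ju_j+o(t_j)$. Remove the last term by Lem.~\ref{lem:correct}. For large $j$ we obtain points $x_j'=(1-\tau_j)x_j+\tau_jy_j$, with $y_j\in K$ and $0\le\tau_j=O(t_j)$, such that
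\begin{equation}\label{eq:perturb}
f(x_j')=f(x_j)+t_ju_j,\qquad p(x_j')\le p(x_j)-t_j\langle\lambda,u\rangle+\delta t_j.
\end{equation}

\emph{The upper limit.} Fix $H\in\Hcal$ with $H\succ0$, and let $x_j$ attain $\Psi_{t_j}(H)$ up to $1/j$. Since $\Psi_{t_j}(H)\ge0$,
\[
Q_H(x_j)\le t_j(p^*-p(x_j))+O(t_j^2).
\]
Thus $f(x_j)\to0$ and $p(x_j)\le p^*+O(t_j)$, so $x_j\to x^*$. The same inequality and~\eqref{eq:holder} show that $u_j=f(x_j)/t_j$ is bounded, and we may assume $u_j\to u$. Apply~\eqref{eq:perturb} to $-u_j$. The resulting points are feasible, so $p^*-p(x_j)\le t_j(\langle\lambda,u\rangle+\delta)$ for large $j$. Since $\delta$ is arbitrary and $N_x(H)$ is upper semicontinuous,
\[
\limsup_j\Psi_{t_j}(H)\le\langle\lambda,u\rangle-\langle u,Hu\rangle+N_{x^*}(H)\le\tfrac14\langle\lambda,H^{-1}\lambda\rangle+N_{x^*}(H).
\]
Optimizing first over the scale of $H$ shows that the infimum of the right side is $\kappa_\Pi$.

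\emph{The lower limit.} Choose $H_j\in\Hcal_+$ with $\Psi_{t_j}(H_j)\le\Delta(t_j^2)/t_j+1/j$. Testing at $x^\sharp$ gives $\tr H_j=O(1/t_j)$. Fix $0<\delta<1$, and put
\[
B_j=H_j+\delta H_0,\qquad u_j=\tfrac12B_j^{-1}\lambda.
\]
The vectors $u_j$ are bounded, so we may assume $u_j\to u$. Let $x_j'$ be given by~\eqref{eq:perturb} with $x_j=x^*$. Concavity in Prop.~\ref{prop:variance}(iii) and $f'(x_j')-f'(x^*)=O(t_j)$ give
\[
\sqrt{1-\tau_j}\,\sigma_{x^*}(h)\le\sigma_{x_j'}(h)+O(t_j)|h|.
\]
For large $j$ this implies $\sigma_{x_j'}(h)^2\ge(1-\delta)\sigma_{x^*}(h)^2-O(t_j^2)|h|^2$, uniformly in $h$. Using sublinearity of $N_{x^*}$ and $t_j^2\tr H_j\to0$, we get
\[
N_{x_j'}(H_j)\ge(1-\delta)N_{x^*}(B_j)-C\delta-o(1),
\]
with $C$ independent of $\delta$. Testing the supremum at $x_j'$ now gives
\begin{align*}
\Psi_{t_j}(H_j)&\ge\langle\lambda,u_j\rangle-\langle u_j,B_ju_j\rangle+(1-\delta)N_{x^*}(B_j)-C\delta-o(1)\\
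&\ge(1-\delta)\bigl[\tfrac14\langle\lambda,B_j^{-1}\lambda\rangle+N_{x^*}(B_j)\bigr]-C\delta-o(1).
\end{align*}
The bracket is at least $\kappa_\Pi$. Letting $\delta\to0$ completes the proof.
\end{proof}

\begin{remark}[Interpretation]\label{rem:interior}
Suppose that the unique minimizer $x^*=(a^*,b^*)$ is interior and that $f'(x^*)$ is onto. Then the multiplier exists and is unique, and $f'(x^*)\T\lambda=-\nabla p(x^*)$. Hence
\[
\kappa_{\id}^2=\Var_{a^*}\bigl(p(\cdot,b^*)\bigr)+\Var_{b^*}\bigl(p(a^*,\cdot)\bigr).
\]
The constraint enters only through the position of $x^*$. This number is positive unless $\nabla p(x^*)=0$. Apart from that case, no polarization map converges faster than $n^{-1/2}$, while the stronger hierarchy has error $O(1/n)$. This is a quantitative counterpart of the numerical advantage reported for the stronger hierarchy in~\cite{PLG}.
\end{remark}

Finally, we supply the bound on the level that is missing in \cite[Rem.~5.5(b)]{Zeiss}.

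\begin{theorem}\label{thm:infeasible}
Let $\Pi$ satisfy \HD, and suppose that $0<\delta\le|f|\le1$ on $K$. The polarization hierarchy is infeasible for $n\ge C/\delta^2$, and the stronger hierarchy is infeasible for $n\ge C/\delta$. If $\Pi$ is scalar and $0<\varepsilon<1$, the first infeasible level $n_\Pi$ of the polarization hierarchy satisfies
\[
|n_\Pi-\nu|\le\varepsilon\nu+\frac C\delta,\qquad\nu=\sup_{x\in K}\frac{N_x(H_0)}{Q_{H_0}(x)}.
\]
The constants depend only on $K$, $\Pi$ and $\varepsilon$.
\end{theorem}

\begin{proof}
Take $p=0$. As $\delta\le1$, the requirement $n\ge n_0$ can be absorbed in the constants. For a feasible $L$, the proof of Thm.~\ref{thm:rates} gives $\delta^2\le C/n$ or $\delta^2\le C/n^2$, respectively. This proves the first assertion.

Let $\Pi$ be scalar and $\varepsilon<1/2$. If $n\ge(1+\varepsilon)\nu/(1-2\varepsilon)$, the integrand in~\eqref{eq:outer} for $H=H_0$ is at least $\varepsilon\delta^2$. If also $n\ge C/\delta$, then $L(Q_{H_0})>0$ for all $L\in\Lcal_n$, and level $n$ is infeasible.

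Conversely, choose $x$ with $N_x(H_0)\ge(1-\varepsilon)\nu Q_{H_0}(x)$. If
\[
C/\delta\le n\le(1-\varepsilon)^2\nu/(1+2\varepsilon),
\]
then the right side of~\eqref{eq:inner} is at most $-\varepsilon\delta^2+O(n^{-2})$, which is negative when $C$ is large. A convex combination of the corresponding $L$ and a point evaluation vanishes on $Q_{H_0}$. So level $n$ is feasible, and so are all lower levels. If the displayed range contains no integer, its upper end is $O(1/\delta)$ and the lower bound is trivial. Renaming $\varepsilon$ finishes the proof.
\end{proof}

\section{Linear-programming verification}\label{sec:lp}
We compare~\eqref{eq:kappa} with exact values. Let $K_A=[-1,1]^D$, let $K_B$ be a singleton, and take $f(a)=a$ and $p(a)=-\langle\lambda,a\rangle$. Then $x^*=0$, $p^*=0$, and the multiplier is $\lambda$.

For $h\ne0$, the measurement $\frac12(1\pm\langle h,a\rangle/\norm h_1)$ shows that $\sigma_0(h)\le\norm h_1$. Prop.~\ref{prop:variance}(ii) with $v=\sgn h$ gives equality. Since $\norm h_1\ge|h|$, with equality on the standard basis, $N_0(I)=D$. Thm.~\ref{thm:constant} therefore gives
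\begin{equation}\label{eq:predicted}
\kappa_{\id}=\norm\lambda_1,\qquad\kappa_{\Pi_{\rm HS}}=\sqrt D\,|\lambda|.
\end{equation}

We now solve the linear programs directly. Measure $\frac12(1\pm a_i)$ on all $n$ copies, and let $m_i$ be the average of the observed signs. Then
\[
L(a_i)^2\le\E_Lm_i^2=\frac1n+\frac{n-1}nL(a_i^2).
\]
For $\Pi=\id$ this gives $|L(a_i)|\le n^{-1/2}$, and for $\Pi_{\rm HS}$ it gives $\sum_iL(a_i)^2\le D/n$. Hence
\[
p_n^{\id}\ge-\frac{\norm\lambda_1}{\sqrt n},\qquad p_n^{\Pi_{\rm HS}}\ge-\frac{\sqrt D\,|\lambda|}{\sqrt n}.
\]
To attain these bounds, place $n$ vertices of the cube with mean $\bar a$ on the copies in uniformly random order. The resulting functional satisfies
\[
L(a)=\bar a,\qquad L(a_i^2)=\frac{n\bar a_i^2-1}{n-1}.
\]
If $n$ is a square, use only $\pm v$, where the vertex $v$ satisfies $\langle\lambda,v\rangle=\norm\lambda_1$, and arrange $\bar a=v/\sqrt n$. Then $L(aa\T)=0$, and the first bound is attained. If $\lambda=(1,0,\dots,0)$ and $n=4Dj^2$, the mean $\bar a=(1/(2j),0,\dots,0)$ can be realized. It gives $\sum_iL(a_i^2)=0$ and attains the second bound. Both values agree with~\eqref{eq:predicted}. For this $\lambda$, the Hilbert--Schmidt map needs asymptotically $D$ times as many levels as the identity to reach a given accuracy.

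\end{document}
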